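# Chaining a security protocol with itself: when one round of verification suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composition theorems usually require that the components cannot accept each other's ciphertexts. A protocol that is repeated, each round passing a key to the next, does not meet this requirement.

We study such repetition in a Dolev–Yao model with linear roles, unambiguous message formats and one value passed per round. We introduce a syntactic condition called opacity. For opaque systems, a session key property that combines secrecy, uniqueness and synchronization under key reveals holds for any number of rounds if and only if it holds for one round with ideal inputs. Sessions are unbounded, rounds may share long-term keys, and no round tags are needed. Every system with the one-round property, opaque or not, has the property for all rounds once its input is passed through a dedicated hash function. For arbitrary unmodified systems, no computable number of rounds suffices.

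We apply the results to iterated Needham–Schroeder–Lowe and to a repaired WiMAX key update.

## 1 Introduction

Long-lived connections renew their keys by running a short protocol again and again. The resulting executions are unbounded in the number of sessions and in the length of each session. If each key is derived from the previous one, the terms grow without bound as well. One would like to verify a single round and deduce the rest.

Andova, Cremers, Gjøsteen, Mauw, Mjølsnes and Radomirović [1] define the *chaining* $P\cdot Q$, in which a value established by $P$ becomes the parameter of $Q$. They deduce its properties from those of $P$ and $Q$ when the two are *independent*, meaning that they have no ciphertext in common. Repetition appears twice in their paper, both times outside the reach of this method. Their opening example chains two almost identical copies of the Needham–Schroeder–Lowe protocol (NSL). Their case study ends by observing that the WiMAX key update loses injective synchronization when iterated.

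This suggests a question: *when can a protocol be chained with itself?* Some condition is needed. In the following protocol, $d$ is the old key and the nonce $c$ is the new one:

$$i\to r:\ \{c\}_{h(d)}\qquad\qquad r\to i:\ h(c).\tag{1}$$

One round with a fresh secret $d$ is secure. In two rounds, the confirmation message of the first is the encryption key of the second.

Later composition theorems cover arbitrary primitives, shared state and dynamic corruption [2–5], but they too require some disjointness between the components. We show that rounds need not be disjoint. It is enough that a *field* holding the input is never confused with a field of another kind. We call this opacity. Protocol (1) violates it by using both $h(d)$ and $h(c)$.

Our results concern roles without branching that pass one value per round. Operators other than encryption, authentication and hashing may satisfy any consistent equations. The security property, called *correctness*, asks for secret, unique keys and synchronization in the presence of key reveals. It includes forward secrecy with respect to later keys, and it can include recovery from compromise. We prove the following.

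- An opaque system is correct for any number of rounds if and only if it is correct for one round (Theorem 10(a)).
- Any system that is correct for one round is correct for all rounds if its input is hashed with a function used nowhere else (Theorem 10(b)).
- Correctness gives injective synchronization of entire uncompromised chains (Theorem 11).
- For arbitrary systems there is no computable bound on the number of rounds that must be examined (Theorem 12).

### Overview of the paper

Section 2 presents the model and the security property. Section 3 contains the general theorems, and Section 4 applies them. Section 5 compares them with earlier work, and Section 6 concludes.

## 2 Chained Protocols and Their Semantics

We follow the role-based semantics of [1], adding derived keys, untyped variables, equations and key reveals.

### 2.1 Protocol specification

The *atoms* are agent names (trusted or untrusted), public constants, long-term secrets such as $sk(a)$, and nonces. Nonces are of three kinds: those generated by runs, those generated by the intruder, and an infinite supply of *tokens*. A token is an ideal key, initially unknown to the intruder.

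There are two disjoint sets of function symbols. The set $\Sigma_0$ is arbitrary, except that it contains a unary symbol $pub$. We write $pk(a)=pub(sk(a))$. It comes with a set $E$ of equations between terms built from $\Sigma_0$ and variables, and we assume that $E$ does not imply $x=y$. The set $\Sigma_1$ consists of symbols of four kinds, each of fixed arity:

- symmetric encryptions $\{t_1,\dots,t_n\}_k$;
- asymmetric encryptions $\{t_1,\dots,t_n\}^{a}_k$;
- authenticated tuples $\langle t_1,\dots,t_n\rangle_k$, for signatures and MACs;
- hash functions.

The key counts as an argument. *Messages* are ground terms modulo $E$. We use a standard fact about free symbols [6, Chapter 9]: a message with head symbol in $\Sigma_1$ is not an atom, and it determines that symbol and its arguments.

Initially the intruder knows the agent names, the public constants, his own nonces, all $pk(a)$, and the long-term secrets of untrusted agents. He can apply every function symbol. He can also extract the fields $t_j$ from any authenticated tuple, from a symmetric encryption if he has its key, and from an asymmetric encryption with key $pub(u)$ if he has $u$. The messages he can obtain in this way are *derivable*.

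Fix a finite set of role names. A *role specification* is a sequence of send and read events, each carrying a list of patterns, followed by an *output* pattern. Patterns are built by function symbols from role names, public constants, long-term secrets (global or indexed by role names), the role's own nonces, variables, and possibly a *parameter* $d$. Variables and parameters are either untyped or restricted to nonces. Every variable first appears in a read, and has an occurrence there with only $\Sigma_1$-symbols above it.

A *protocol* has one specification for each role name and pairs each read with a send. Either all its roles have a parameter or none does. A *system* $\Pi$ is a finite set of protocols together with finitely many *context roles*. These have no parameter and no output, and nothing is claimed about them. They can model other users of the long-term keys, or the disclosure of those keys.

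### 2.2 Runs and traces

A *run* $s$ executes a role specification under an assignment of agents to all role names. Its instantiation $\sigma_s$ also supplies fresh nonces, the value of the parameter (the *input*), and the values of the variables read so far. A *trace* is a finite sequence of events of the following kinds.

- **Create** starts a run. If the run needs an input, there are two options. It may be *seeded* with a token. Or it may take the output of a *predecessor*: an ended run with the same role name and agents that is not yet the predecessor of any run.
- **Send** gives the instantiated patterns to the intruder.
- **Read** binds new variables so that the instantiated patterns are derivable.
- **End** completes a run and fixes its output.
- **Reveal** gives the intruder a token or the output of an ended run.

A *thread* is a maximal sequence of runs, each the predecessor of the next. A thread through protocols $Q_1,\dots,Q_n$ is a run of $Q_1\cdot\ldots\cdot Q_n$. A trace is *flat* if no run has a predecessor. Flat traces thus describe any number of concurrent sessions of one round each.

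A message is *revealed* in a trace if some reveal event of that trace carries it.

### 2.3 Trace restrictions

The following adapts the session restriction of [1].

**Definition 1.** A trace is *admissible* if, whenever a run is seeded with a token that has not yet been revealed, its agents are trusted, and every run seeded earlier with that token has the same agents and a different role name.

### 2.4 Security properties

A *cast* consists of one run for each role of a protocol, all with the same agents. The causal order of a protocol is generated by the order within roles and by placing each send before its paired read. An ended run $s$ *synchronizes* with a cast containing it if the following holds [7]. For every read that causally precedes the end of its role, the cast performs the paired send and then the read, with equal messages, before $s$ ends.

Some rounds produce a good key without receiving one. To express this we fix a *recovery condition* $H$, a predicate on ended runs. It may depend only on the events other than reveals up to the end of the run. Of these events it may inspect the order, the runs and their agents, the places in the role specifications, and the equalities between messages sent and read. Examples are "false", "the run belongs to the initial handshake", and "the run synchronizes with some cast". The last expresses recovery after a round without interference, as in post-compromise security [8].

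**Definition 2.** In a given trace, the input of a run is *safe* if it is unrevealed and the run is seeded or has a protected predecessor. An ended protocol run is *protected* if its agents are trusted and either its input is safe or $H$ holds for it.

This is a recursion along threads.

**Definition 3.** A trace is *correct* if

- **(C1)** no unrevealed token is derivable or is an output,

and for every protected run $s$, with output $w$, there is a cast $C$ such that

- **(C2)** $w$ is not a token, and the first run to end with output $w$ is protected;
- **(C3)** $s$ synchronizes with $C$, and if the input of $s$ is safe then all members of $C$ have that input;
- **(C4)** if $w$ is unrevealed, then $w$ is not derivable, and every run that ends with output $w$ is a protected member of $C$.

Condition (C4) applies even when later keys of the thread are revealed. Condition (C1) requires a round to change its key.

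## 3 Reasoning about iteration

We first show that every trace of an opaque system can be imitated by a flat trace, in which inputs are replaced by tokens. That flat trace need not be admissible. A second argument shows that it can be chosen admissible when one round is correct.

### 3.1 Opacity

**Definition 4.** A system is *opaque* if all its parameters, and possibly some variables, can be *marked* so that the following hold in all protocols and context roles, output patterns included.

- **(O1)** Every occurrence of a marked identifier is an immediate argument of a $\Sigma_1$-symbol, and is not the key of an asymmetric encryption.
- **(O2)** If subpatterns $f(p_1,\dots,p_n)$ and $f(q_1,\dots,q_n)$ with $f\in\Sigma_1$ have a common instance, then for each $j$, $p_j$ is a marked identifier if and only if $q_j$ is.

In (O2) the two patterns are instantiated separately, respecting types. If $E$ is empty, opacity can be checked in polynomial time: find the unifiable pairs, propagate marks from the parameters, and test both conditions. For any $E$, two such patterns have no common instance if they carry different constants in the same field. Labels that distinguish the fields and messages of one round therefore help, even though they are the same in every round.

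The input may be sent under a long-term key, and the output may contain the input, as in $h(d,g^{xy})$.

For an arbitrary system $\Pi$, let $h$ be a unary hash symbol that does not occur in it. We write $\Pi^h$ for the system obtained by making $d$ untyped and replacing it by $h(d)$ in all patterns. We identify corresponding events of $\Pi$ and $\Pi^h$.

### 3.2 Flat environments

**Definition 5.** A flat trace $\xi'$ is a *flattening* of a trace $\xi$ if there are an injective map $\alpha$ on messages, a finite set $V$ containing all inputs in $\xi$, and an injective map $v\mapsto[v]$ from $V$ to tokens, with the following properties.

- **(F1)** $\alpha$ maps tokens to tokens, none of them of the form $[v]$.
- **(F2)** $\xi'$ copies the events of $\xi$ in order. It applies $\alpha$ to every message that is sent, read, output or revealed, and it seeds with $[v]$ each run whose input was $v$. Its only other events are *inserted* reveals. Each of these either reveals $[v]$ when $\alpha(v)$ is derivable, or reveals $\alpha(v)$ when $[v]$ is derivable and $v$ is a token or an earlier output in $\xi$.
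- **(F3)** Just before each copied event, and at the end, the following holds. If $t$ is derivable at the corresponding point of $\xi$, then $\alpha(t)$ is derivable in $\xi'$; if moreover $t\in V$, then $[t]$ has been revealed.

A chained value $v$ is thus split into two messages: $\alpha(v)$ for the round that produces it and $[v]$ for the round that uses it.

**Lemma 6.** *A token that is neither revealed nor used as a seed in a trace is not derivable in it.*

*Proof.* Consider the homomorphism that replaces this token by a public constant, and let $F$ be the set of messages it fixes. Then $F$ contains all other atoms and is closed under function symbols. It also contains the arguments of each of its members with head in $\Sigma_1$. So $F$ is closed under derivation.

By induction on the trace, all derivable messages and all values held by runs lie in $F$. Indeed, a variable gets its value by descending through $\Sigma_1$-symbols in a derivable message, while inputs and revealed messages are other tokens or earlier outputs. The token itself is not in $F$. ∎

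**Theorem 7.** *Every trace of an opaque system $\Pi$ has a flattening that is a trace of $\Pi$.*

*Proof.* Let $V$ be the set of values of marked identifiers in the trace $\xi$. Choose an injection $\delta\mapsto\delta'$ on tokens, and distinct tokens $[v]$ outside its image.

Say that index $j$ of a message $t=f(t_1,\dots,t_n)$, with $f\in\Sigma_1$, is *cut* if $t=\sigma_s(f(p_1,\dots,p_n))$ for some run $s$ of $\xi$ and some subpattern of its role in which $p_j$ is a marked identifier. In that case $t_j\in V$. Define $\alpha$ on terms as follows. It sends each token $\delta$ to $\delta'$, fixes all other atoms, and commutes with $\Sigma_0$. For $f\in\Sigma_1$,

$$\alpha(f(t_1,\dots,t_n))=f(t_1^*,\dots,t_n^*),\qquad t_j^*=\begin{cases}[t_j]&\text{if $j$ is cut,}\\ \alpha(t_j)&\text{otherwise.}\end{cases}$$

The pairs of terms $(t,u)$ with $t=_Eu$ and $\alpha(t)=_E\alpha(u)$ form a congruence, because cuts and brackets depend only on $E$-classes. This congruence contains all ground instances of $E$, because $\alpha$ commutes with $\Sigma_0$. Hence $\alpha$ is well defined on messages. Let $\beta$ be the homomorphism with $\beta(\delta')=\delta$ and $\beta([v])=v$ that fixes the remaining atoms. Then $\beta\circ\alpha$ is the identity, so $\alpha$ is injective.

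Let $\sigma'_s(x)$ be $[\sigma_s(x)]$ for marked $x$, and $\alpha(\sigma_s(x))$ otherwise. This respects types. For every subpattern $p$ that is instantiated in $s$ and is not itself a marked identifier,

$$\sigma'_s(p)=\alpha(\sigma_s(p)).\tag{2}$$

This follows by induction on $p$. A $\Sigma_0$-symbol has no marked argument, by (O1). For a $\Sigma_1$-symbol, (O2) shows that the cut indices of $\sigma_s(p)$ are exactly the marked arguments of $p$. By (O1), equation (2) covers every pattern that is sent, read or output.

Build $\xi'$ by copying the events of $\xi$ with the instantiations $\sigma'_s$. At the start, and after each copied event, apply the following rules for $v\in V$ until neither applies.

1. If $\alpha(v)$ is derivable and $[v]$ is unrevealed, reveal $[v]$.
2. If $[v]$ is derivable and $\alpha(v)$ is not, reveal $\alpha(v)$.

This terminates because $V$ is finite. We check inductively that every event is permitted.

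Rule 1 reveals a token. Suppose that rule 2 applies. Then $[v]$ was not revealed by rule 1. Nor was it revealed as some $\alpha(u)$, since applying $\beta$ would give $u=v$. By Lemma 6, $[v]$ is the seed of a run already created. So $v$ is a token or an earlier output in $\xi$, and $\alpha(v)$ is a token or an earlier output in $\xi'$. It may therefore be revealed.

Once the rules are exhausted, $[v]$ is derivable exactly when $\alpha(v)$ is. Hence $t_j^*$ is derivable exactly when $\alpha(t_j)$ is. Consider the set of $t$ for which $\alpha(t)$ is derivable. It contains the initial knowledge and everything sent or revealed so far in $\xi$. By the equivalence just noted, it is closed under applying function symbols and under extraction from authenticated tuples and symmetric encryptions. It is closed under asymmetric decryption too, because an asymmetric key is never cut and $\alpha(pub(u))=pub(\alpha(u))$.

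This proves (F3). With (2), it shows that a copied read is permitted. A copied reveal carries a token or an earlier output, and the other copied events impose no further condition. ∎

**Theorem 8.** *For any system $\Pi$, every trace of $\Pi^h$ has a flattening that is a trace of $\Pi$.*

*Proof.* Let $V$ be the set of inputs, and define $[v]$ and the action of $\alpha$ on atoms as before. Put $\alpha(h(t))=[t]$ for $t\in V$, and let $\alpha$ commute with every other application of a function symbol. As before, $\alpha$ is well defined modulo $E$. It is injective, with left inverse given by $\delta'\mapsto\delta$ and $[v]\mapsto h(v)$.

Put $\sigma'_s(d)=[\sigma_s(d)]$, and $\sigma'_s(x)=\alpha(\sigma_s(x))$ for all other identifiers. Then $\sigma'_s(p)=\alpha(\sigma_s(p[h(d)/d]))$ for every instantiated pattern $p$ of $\Pi$.

Copy the events, using only rule 1. The map $\alpha$ preserves every step of a derivation except the application of $h$ to some $t\in V$. In that step $\alpha(t)$ is derivable, so rule 1 has supplied $[t]=\alpha(h(t))$. Thus (F3) holds and all copied events are permitted. ∎

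### 3.3 Composition

There is an apparent circularity. Inputs resemble ideal keys only if earlier outputs are secret and unique, and outputs are secret only if later rounds do not leak them. We resolve it by an induction on time that treats all rounds together.

**Lemma 9.** *Suppose that every trace of $\Pi_1$ has a flattening that is a trace of $\Pi_2$, and that all admissible flat traces of $\Pi_2$ are correct. Then all admissible traces of $\Pi_1$ are correct.*

*Proof.* Let $\xi$ be an admissible trace of $\Pi_1$. Form $\xi^+$ by adding reveals. At the start, reveal every token that is revealed in $\xi$. Directly after the end of each protocol run that is unprotected in $\xi$, or whose output is revealed in $\xi$, reveal its output. In $\xi^+$, every input that is unsafe in $\xi$ is revealed before its run is created.

Let $\xi'$ be a flattening of $\xi^+$, and let $\eta$ be a prefix of $\xi'$. Call a message $v$ *active* at $\eta$ if it is unrevealed in $\xi$ and is either a token or the output in $\xi$ of a run that is protected in $\xi$ and ends in $\eta$. We prove by induction on $\eta$:

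> **(I)** $\eta$ is admissible, and for active $v$ it reveals neither $\alpha(v)$ nor $[v]$.

Statements about $[v]$ are void if $v\notin V$. If (I) holds, then $\eta$ is correct, and we have three consequences.

**(a)** *A run created in $\eta$ has a safe input in $\eta$ exactly when it has one in $\xi$. Hence a run ended in $\eta$ is protected in both traces or in neither.* An input $v$ that is safe in $\xi$ is active, so $[v]$ is unrevealed. If it is unsafe, then $[v]$ was revealed before the run was created, by (F3). The agents are the same in both traces, and so is $H$, since $\alpha$ is injective.

**(b)** *For active $v$, neither $\alpha(v)$ nor $[v]$ is derivable in $\eta$, and $\alpha(v)$ is not of the form $[u]$.* For $[v]$, use (C1). For $\alpha(v)$, use (F1) and (C1) if $v$ is a token, and (a), (C2) and (C4) otherwise.

**(c)** *If the event after $\eta$ is the first reveal of a token $[v]$, then $\alpha(v)$ is derivable in $\eta$.* Otherwise (F2) gives $[v]=\alpha(u)$, where $u$ is a token or an earlier output. The first case contradicts (F1) and the second contradicts (C1).

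The empty prefix satisfies (I). Assume (I) for $\eta$ and its prefixes, and consider the next event. Sends and reads do not affect (I).

*The event creates a run $s$.* We need only check admissibility, when $s$ has an input $v$ in $\xi$. If this input is unsafe, $[v]$ is already revealed. So suppose that it is safe, and hence active. Consider $s$ and all earlier runs with input $v$.

If $v$ is a token, then $\alpha(v)$ is an unrevealed token in $\eta$. By (C1), $v$ has not been an output. All these runs are therefore seeded in $\xi$, and the admissibility of $\xi$ applies.

If $v$ is not a token, these runs have distinct predecessors, all with output $\alpha(v)$ in $\eta$. The predecessor of $s$ is protected, so by (C4) they lie in one cast. The runs therefore have the same trusted agents and distinct role names.

*The event ends a run $s$.* The extended prefix is admissible, hence correct, and (a) still holds for it. Suppose that the output $v$ of $s$ becomes active at this event, so that $s$ is protected. By (C2), $\alpha(v)$ is not a token, and the first run to end with it is protected. Since $v$ was not active before, that run is $s$. Thus $\alpha(v)$ cannot have been revealed. By (C4) it is not derivable. By (c), applied to the earlier prefixes, $[v]$ has not been revealed either.

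*The event is a reveal.* Let $v$ be active. By (b) and (c), the event does not reveal $[v]$. Suppose that it reveals $\alpha(v)$. By (b) and the injectivity of $\alpha$, it is not an inserted event, so it copies a reveal of $v$ in $\xi^+$. As $v$ is unrevealed in $\xi$, that reveal follows the end of an unprotected run with output $v$. In $\eta$ this run is unprotected and has the unrevealed output $\alpha(v)$. This contradicts (C1) if $v$ is a token, and (C4) otherwise.

This completes the induction. Hence $\xi'$ is admissible and correct, with the same safe inputs and protected runs as $\xi$.

It remains to transfer correctness to $\xi$. Every unrevealed token of $\xi$, and every unrevealed output of a protected run, is active. Its image under $\alpha$ is unrevealed and underivable in $\xi'$, so by (F3) it is underivable in $\xi$. The output of a protected run is not a token, by (F1) and (C2) for $\xi'$. The remaining parts of (C1)–(C4) concern the order of events and equalities between messages, between outputs and tokens, and between inputs. They transfer with the same casts, since $\alpha$ and $v\mapsto[v]$ are injective. ∎

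**Theorem 10.** *Fix a recovery condition and a system $\Pi$.*

*(a) If $\Pi$ is opaque, then all its admissible traces are correct if and only if all its admissible flat traces are correct.*

*(b) If all admissible flat traces of $\Pi$ are correct, then all admissible traces of $\Pi^h$ are correct.*

*Proof.* Combine Lemma 9 with Theorem 7 for (a), and with Theorem 8 for (b). The other direction of (a) is immediate. ∎

When the flat traces are correct, further secrecy claims come along. Let $x$ be a nonce or an unmarked variable of a role, where in case (b) only parameters count as marked. Suppose that the value of $x$ in a protected run is never derivable in an admissible flat trace. Then the same holds in all admissible traces. Indeed, the trace $\xi'$ of Lemma 9 is admissible, has the same protected runs, and gives $x$ the image under $\alpha$ of its value, so (F3) applies.

Correctness speaks of one round at a time. The next theorem shows that partners cannot change between rounds, which is the failure exhibited in the opening example of [1].

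**Theorem 11.** *Let $s_1,\dots,s_n$ be consecutive ended runs of a thread, of protocols $Q_1,\dots,Q_n$, in an admissible correct trace. Suppose that $s_1$ is protected and that the inputs of $s_2,\dots,s_n$ are unrevealed. Then $s_1\cdots s_n$ synchronizes as a run of $Q_1\cdot\ldots\cdot Q_n$. If $n\ge2$ or the input of $s_1$ is safe, the synchronization is injective: distinct such runs of one role have distinct partners.*

*Proof.* By Definition 2, every $s_j$ is protected, and its input is safe for $j\ge2$. Let $C_j$ be its cast.

Take $j<n$, and let $w$ be the output of $s_j$. It is unrevealed and is not a token. By (C3), all members of $C_{j+1}$ have input $w$, so they have predecessors with output $w$. By (C4), these predecessors are protected members of $C_j$. There is one for each role name, so they exhaust $C_j$. The casts therefore join, role by role, into a cast of the chained protocol.

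By (C4) again, the cast of each member of $C_j$ contains $C_j$, and so equals it. Every member of $C_j$ thus synchronizes with $C_j$, and all reads of round $j$ are matched. In round $n$, the reads that causally precede the end of $s_n$ are matched by (C3). This proves synchronization.

Finally, suppose that the input of $s_n$ is safe. No other run with the same role name has this input. For a token this follows from (C1) and admissibility, and otherwise from (C4) applied to the predecessor of $s_n$. Since all members of $C_n$ have this input, distinct claiming runs have disjoint final casts. ∎

### 3.4 Systems that are not opaque

One might hope to replace opacity by the verification of a few more rounds. This is impossible in general.

**Theorem 12.** *There is no computable function $B$ such that, for every system $\Pi$, correctness of the admissible traces whose threads have at most $B(\Pi)$ runs implies correctness of all admissible traces. This holds already when $E$ is empty, $H$ is false, all variables hold nonces, and only the context roles vary.*

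*Proof.* Let $K$ be a global secret, and let $Q$ be

$$i\to r:\ \{0,d,c\}_K\qquad\qquad r\to i:\ \{1,d,c\}_K,$$

where $c$ is the initiator's nonce and both roles output $c$. On its own, $Q$ is opaque. The intruder can only replay its ciphertexts, and he learns tokens and nonces of runs only by reveals. Every output is the nonce of an initiator with the same input. In an admissible flat trace, an unrevealed input belongs to at most one run of each role, with the same trusted agents. These facts give (C1)–(C4). By Theorem 10, all admissible traces of $Q$ are correct.

Given a deterministic two-counter machine, started with empty counters, we add context roles that simulate it in the manner of [9]. Each step uses up one round of $Q$. There are new constants for the states, and a new constant $succ$.

- The start role reads $\{0,x,y\}_K$ and sends $\{q_0,y,z,z,z\}_K$, with $z$ fresh.
- For each transition from $q$ to $q'$, a role reads $\{q,x,z,u_1,u_2\}_K$ and $\{0,x,y\}_K$, and sends $\{q',y,z,u_1',u_2'\}_K$. To increment counter $j$, it takes $u'_j$ fresh and also sends $\{succ,u_j,u'_j\}_K$. To decrement, it first also reads $\{succ,u'_j,u_j\}_K$. For a successful zero test, $z$ stands in place of $u_j$ and $u_j'$. The other counter is copied.
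- The final role reads $\{q_{halt},x,z,u_1,u_2\}_K$ and sends $x$.

The $succ$-ciphertexts form a forest whose roots are the nonces $z$, and depth in this forest represents the counter value. By induction, each configuration ciphertext describes the machine after some number $t$ of steps, and its second field is the nonce of an initiator at position at least $t+1$ in its thread. For the inductive step, note that the sender of $\{0,x,y\}_K$ has input $x$, so its predecessor is the initiator that generated $x$.

Suppose that the machine halts after $T$ steps. An honest execution of $T+1$ rounds without reveals then lets the context publish a protected output, violating (C4). If all threads have at most $T$ runs, the final role never sends. Deleting the context runs then leaves an admissible trace of $Q$ with the same derivable nonces, so the original trace is correct. Hence $B(\Pi)>T$, and a computable $B$ would decide the halting problem. ∎

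## 4 NSL and Mobile WiMAX

We return to the two repetitions in [1]. In both, $E$ is empty and variables hold nonces.

### 4.1 Iterated NSL

The protocol $NSL'$ of [1] is

$$i\to r:\{ni,i,d\}^a_{pk(r)}\qquad r\to i:\{ni,nr,r\}^a_{pk(i)}\qquad i\to r:\{nr\}^a_{pk(r)}.$$

The protocol $NSL$ is the same without $d$. In both, each role outputs $nr$. They share two of their three message formats. Nevertheless the system $\{NSL,NSL'\}$ is opaque with only $d$ marked, because the second field of the pattern containing $d$ is an agent, while that of the second message is a nonce. We take $H$ to be true.

**Proposition 13.** *All admissible traces of this system are correct. In particular, for every $n\geq1$, runs of $NSL\cdot(NSL')^n$ with trusted agents and unrevealed outputs synchronize injectively and keep those outputs secret.*

*Proof.* By Theorems 10 and 11 it suffices to consider an admissible flat trace, for which we adapt the usual inductive argument [10]. Let $Z$ consist of the unrevealed tokens, the nonces of initiators with trusted agents, and the unrevealed nonces of responders with trusted agents. As long as no element of $Z$ is derivable, any ciphertext read with a field in $Z$ was sent earlier by a run. This gives two facts.

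- **(A)** If a responder reads a first message whose first field is in $Z$, it was sent by the initiator that generated this field. The two runs have the same protocol, agents and input.
- **(B)** If an initiator reads a second message with a nonce in $Z$, it was sent by the responder that generated the second field. That responder has the same agents and had received the initiator's nonce.

By these facts and admissibility, every run that holds an element of $Z$ has trusted agents, and so encrypts only for trusted agents. By (B), an output in $Z$ is a responder's nonce, so no element of $Z$ is revealed. By induction no element of $Z$ is derivable, and (C1) follows.

Let $s$ be protected, with output $w$. If $s$ is an initiator, (B) and (A) give (C3), with a responder $b$ whose nonce is $w$. If $s$ is a responder, put $b=s$.

Apply (A) and (B) to the longest prefix in which $w$ is unrevealed. There, an initiator that accepts $w$ must be the unique initiator $a$ whose nonce $b$ received. It has the protocol, agents and input of $b$, and their first two messages are matched. So only $a$ and $b$ can end with $w$ in this prefix, which gives (C2) and (C4).

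For $s=b$, it remains to show that $a$ exists and sent the third message before $b$ read it. If $w$ was unrevealed at that read, the ciphertext came from an initiator that had accepted $w$. Otherwise a run other than $b$ had ended with $w$ before its first reveal. In both cases that run is $a$. ∎

### 4.2 The key update of WiMAX

Following [1], and writing MACs as authenticated tuples, the PKMv2 Key protocol is

$$ms\to bs:\ \langle n\rangle_{h_2(d)}\qquad\qquad bs\to ms:\ \langle\{e\}_{h_3(d)},n\rangle_{h_1(d)},$$

where $e$ is a fresh traffic key. If it is repeated with the same $d$, a request can be replayed in a later round. Let $R$ be the same protocol in which both roles output $h_4(d)$. This changes no message format, and $R$ is opaque. We take $H$ to be false.

**Proposition 14.** *All admissible traces of $R$ are correct, and the traffic keys of protected runs are secret. In particular, every power of $R$ synchronizes injectively on threads whose inputs are unrevealed.*

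*Proof.* Consider an admissible flat trace and an unrevealed token $\delta$. By induction, in every derivable message $\delta$ occurs only as a hash argument, $h_1(\delta),h_2(\delta),h_3(\delta)$ occur only as keys, and $h_4(\delta)$ occurs only if it has been revealed. The reason is that neither derivation nor the binding of a variable extracts a key or a hash argument.

Messages authenticated under these keys therefore come from runs with input $\delta$. There is at most one such run per role, they have the same trusted agents, and only they can output $h_4(\delta)$. This gives (C1)–(C4). Their traffic key is sent only under $h_3(\delta)$, so it is secret. Now apply Theorem 10, the remark following it, and Theorem 11. ∎

This analysis starts from an ideal seed, and does not address how the stations recover from lost messages.

## 5 Related Work

### 5.1 Composition of disjoint protocols

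Independence goes back to the disjoint encryption of Guttman and Thayer [11]. Ciobâcă and Cortier [2] and Arapinis, Cheval and Delaune [3] compose protocols that share data but use disjoint or differently tagged primitives. They map a trace of the composition to a trace in which shared values are replaced by fresh names. Flattening borrows this idea, and our uniqueness conditions resemble the notion of a good key exchange in [3]. The difference is that we choose what to replace by its field, without knowing which round a ciphertext belongs to. This is what permits identical rounds.

Hess, Mödersheim and Brucker [4] allow shared state and declassified secrets. Cremers, Pallas and Peltonen [5] allow dynamic corruption and treat forward secrecy. Both retain a disjointness requirement. These results and ours serve complementary purposes: they separate different protocols, whereas our one-round check takes the protocols of a system together and removes their iteration.

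### 5.2 Self-composition and loops

The closest symbolic result on self-composition that we know is due to Groß and Mödersheim [12]. It concerns channels stacked on top of each other, where one layer is the payload of the next. Dynamic tags [13] separate sessions by changing their messages. Condition (O2) is modeled on typing results in which unifiable ciphertexts must have equal types [14].

Maude-NPA supports sequential composition in its semantics [15], and cyclic proofs help Tamarin with loops [16]. These methods analyze the composed system itself.

In the computational setting, Blanchet [17] handles the recursion of TLS 1.3 by composition theorems, and Comon, Jacomme and Scerri [18] handle shared long-term secrets by simulation with oracles. Hashing a key before reuse is common practice, and Theorem 10(b) gives it a general symbolic justification. We know of no earlier symbolic theorem that reduces arbitrarily many identical chained rounds, with shared long-term keys and key reveals, to one round.

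## 6 Conclusion

In the model considered here, chaining a protocol with itself does not require independence. If the input is confined to fields of its own, correctness for one round is equivalent to correctness for all rounds. A dedicated hash function extends one-round correctness to all rounds for any system. With neither provision, no computable number of rounds is enough in general.

Opacity is sufficient, and we do not claim that it is necessary. We have not treated equivalence properties, branching roles, or states with several components, such as that of the full Double Ratchet. The theorem does apply to a Diffie–Hellman key update with messages $\langle g^x\rangle_{h_1(d)}$ and $\langle g^x,g^y\rangle_{h_2(d)}$ and output $h_3(d,g^{xy})$, which is opaque for any choice of $E$. Its correctness over unboundedly many rounds, including recovery from compromise, thus reduces to a one-round check. We have not carried out that check or any tool experiments.
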